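# When is a Chebyshev separation a maximal margin separation?

Claude

*Autonomous unpublished manuscript*

**Abstract** A Chebyshev separation of two point sets maximizes their distance to a hyperplane along a fixed direction, and is found by linear programming. A maximal margin separation measures this distance orthogonally, and is found by quadratic programming. We determine how much data is needed for the two hyperplanes to be exactly equal. For $n$ Gaussian points in $\mathbb R^d$, labelled by a hyperplane, the threshold is $n\asymp d^{5/2}$ when the direction makes a fixed angle with the true normal, and $n\asymp d^{7/4}$ when it is the true normal. We give an explicit asymptotic formula for the probability of equality, uniform in $n$ and in the direction. The same law governs the equality of the $\ell_1$ and Euclidean maximal margin hyperplanes. Beyond $n\asymp d^3$ all norms of bounded distortion give the same hyperplane, and for $n\gg d^2$ two linear programs suffice to find it. The proofs rest on an exact formula for the distribution of the Radon partition formed by the support vectors.

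**Keywords** Maximal margin · Chebyshev separation · Radon partition · Support vectors · Random point sets

**Mathematics Subject Classification (2020)** 52A22 · 52A37 · 60D05

## 1 Introduction

Two point sets that can be strictly separated by one hyperplane can be separated by many, and a learning algorithm has to choose among them. A support vector machine chooses the hyperplane whose orthogonal distance to the data is largest, which requires quadratic programming. If we measure the distance along a fixed direction instead, we obtain a Chebyshev separation. This is a linear program, which can be solved by exchanging points in a working set of size $d+1$, called an elemental subset.

Veelaert [15] showed that the two problems have nearly the same optimality criterion. The support vectors of a Chebyshev separation form a Radon partition when they are projected along the chosen direction. If they also do so when projected orthogonally, the separation has maximal margin [15, Theorem 8]. He gives an example in which this fails. Adams, Farnell and Story [1] studied the orthogonal Radon partitions further, in particular for points in general position. It appears not to have been asked how often Veelaert's criterion is met. Is it exceptional for the linear program to return the maximal margin hyperplane, or does it become the rule when there is enough data?

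Earlier work does not settle this. A sufficiently small nonlinear perturbation of a linear program still selects one of its solutions [11], but this principle does not say how many data points make a perturbation small. For Gaussian data with $n$ proportional to $d$, the limiting margin and classification error are known for the Euclidean norm [6, 12] and for the $\ell_1$ norm [9]. Such limits cannot distinguish equal hyperplanes from nearby ones. The closest result on exact equality concerns the opposite regime: the support vector machine coincides with least squares interpolation when $d$ is much larger than $n$ [8, 13], with a threshold at $d=2n\log n$ [2].

In this paper we answer the question for Gaussian points labelled by a hyperplane through the origin. Suppose the direction of measurement makes an angle $\psi$ with the normal of that hyperplane. We prove that the two separations coincide with probability $J(t)+o(1)$ as $d\to\infty$, where

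$$
J(t):=\sqrt{\frac2\pi}\int_0^\infty r^2e^{-r^2/2-t/r}\,dr,\qquad
t=C_0\,\frac{d^{5/2}}{n}\sqrt{\tan^2\psi+\Big(\frac{\gamma d}{\alpha n}\Big)^2}. \tag{1}
$$

The function $J$ decreases from $J(0)=1$ to $J(\infty)=0$. The constants $\alpha\approx0.639$, $\gamma\approx1.572$ and $C_0\approx0.291$ are defined in Section 4. We also find when a change of norm leaves the maximal margin hyperplane unchanged.

The exponent $5/2$ has a simple interpretation. If the weights of the Radon partition sum to one, the smallest is of order $d^{-2}$. The two supporting hyperplanes are at a distance of order $d/n$, and tilting the projection changes a typical weight by this distance times $d^{-1/2}$. The partition survives when no weight changes sign.

To make this precise we need the distribution of the smallest weights. We obtain it by a change of variables of Blaschke–Petkantschin type [14]. This is related to the Kac–Rice method, which has been applied to empirical risk minimization on the exponential scale [3, 10]. We evaluate our formula on the finer scale of a local limit theorem, using the Fourier approach to conditioned sums found in [7].

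Section 2 reduces the question to membership of a cone. Section 3 derives the distribution of the support vectors, and Section 4 its behavior in high dimensions. The main result is proved in Section 5. Other norms are treated in Section 6, and an algorithmic consequence in Section 7.

## 2 The Radon cone

Throughout, $n>d\ge4$, and $p_1,\dots,p_n$ are independent standard Gaussian points in $\mathbb R^d$. A unit vector $v$ gives them labels $y_i=\operatorname{sign}\langle v,p_i\rangle$, which divide them into classes $S^+$ and $S^-$. We disregard the event, of probability $2^{1-n}$, that a class is empty. The Euclidean norm is written $|\cdot|$. Define

$$
\delta(x):=\tfrac12\Big(\min_{p\in S^+}\langle x,p\rangle-\max_{p\in S^-}\langle x,p\rangle\Big).
$$

This function is concave and positively homogeneous, and $\delta(v)>0$. Each $x$ with $\delta(x)>0$ is the normal of two supporting hyperplanes and of a separating hyperplane halfway between them.

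The *maximal margin separation* is given by the unique maximizer $w$ of $\delta$ on the Euclidean unit ball. Its margin is $\kappa:=\delta(w)$. For another norm $N$ we maximize $\delta$ subject to $N(x)\le1$. The *Chebyshev separation along $u$* maximizes $\delta$ subject to $\langle x,u\rangle=1$. For $u=(0,\dots,0,1)$ this is problem (3) of [15].

Let $E^+\subseteq S^+$ and $E^-\subseteq S^-$ be the points on the two supporting hyperplanes of $w$. We call them the support vectors.

**Definition 1** The *Radon cone* $\mathcal C$ is the convex cone generated by the differences $p-p'$ with $p\in E^+$ and $p'\in E^-$.

Up to sign, its nonzero elements are the directions along which the projections of $\operatorname{conv}E^+$ and $\operatorname{conv}E^-$ intersect. The next two lemmas are standard in substance, see [1, 4, 15].

**Lemma 1** *A positive multiple of $w$ solves the Chebyshev problem along $u\neq0$ if and only if $u\in\mathcal C$. A positive multiple of $w$ maximizes the margin for a norm $N$ if and only if $\mathcal C$ contains a subgradient $u$ of $N$ at $w$. In both cases the solution is unique when $u$ is interior to $\mathcal C$.*

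*Proof* The superdifferential of $\delta$ at $w$ is $\frac12(\operatorname{conv}E^+-\operatorname{conv}E^-)$, and its elements have inner product $\kappa>0$ with $w$. The two equivalences are therefore the first order optimality conditions. If $\delta(x)\ge\delta(w)$, then $x-w$ has nonnegative inner product with all of $\mathcal C$. If also $\langle x-w,u\rangle\le0$ for an interior point $u$, then $x=w$. □

We relabel the support vectors as $p_1,\dots,p_m$, keeping their order.

**Lemma 2** *Almost surely the support vectors are affinely independent, and there is a vector $c\in\mathbb R^m$, unique up to a positive factor, such that*

$$
\sum c_i=0,\qquad y_ic_i>0,\qquad \sum c_ip_i=\kappa\|c\|_1w. \tag{2}
$$

*Proof* By Lemma 1, $w=\sum c_ip_i$ for some $c$ with $\sum c_i=0$ and $y_ic_i\ge0$. Choose such a representation with minimal support. Its points are affinely independent, since otherwise we could add a multiple of an affine dependency until a coefficient vanishes. By the same optimality condition, these points alone determine $w$ and the two supporting hyperplanes. Almost surely no other point lies on these hyperplanes. Taking the inner product with $w$ gives the factor $\kappa\|c\|_1$. □

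We call the $c_i$ the *Radon weights* and put $D:=d+1-m$. Let $\mathbf 1=(1,\dots,1)$ and $y=(y_1,\dots,y_m)$, and let $\pi_w$ be the orthogonal projection on $w^\perp$. Define

$$
V:=\{\mathbf 1,c\}^\perp\subset\mathbb R^m,\qquad A:V\to w^\perp,\quad A\nu:=\pi_w\Big(\sum\nu_ip_i\Big).
$$

Given (2), affine independence is equivalent to injectivity of $A$. In particular, $A$ is invertible when $D=0$.

**Lemma 3** *Let $D=0$, $\bar u\in w^\perp$ and $\nu=A^{-1}\bar u$. Then $w+\bar u\in\mathcal C$ if and only if*

$$
(1-\kappa\langle y,\nu\rangle)\,|c_i|+\kappa\|c\|_1\,y_i\nu_i\ge0\qquad(i=1,\dots,m). \tag{3}
$$

*Proof* We have $\sum\nu_ip_i=\bar u+\kappa\langle y,\nu\rangle w$. Hence $c'=(1-\kappa\langle y,\nu\rangle)c+\kappa\|c\|_1\nu$ satisfies $\sum c_i'=0$ and $\sum c_i'p_i=\kappa\|c\|_1(w+\bar u)$. By affine independence it is the only such vector. Condition (3) says that $y_ic_i'\ge0$ for all $i$. □

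## 3 The distribution of the support vectors

### 3.1 Coordinates and violators

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By (2), the angle $\theta$ between $v$ and $w$ is acute. We will see that $w$ has a density, so we may assume $\theta>0$. Put $T=\tan\theta$, and define the unit vector $w'\perp w$ by $v=\cos\theta\,w-\sin\theta\,w'$.

The supporting hyperplanes have equations $\langle w,p\rangle=\beta\pm\kappa$. We write

$$
a=\kappa/T,\qquad b=\beta/T,\qquad a_\pm=a\pm b,\qquad s_i=\langle w',p_i\rangle.
$$

Then $y_i\langle v,p_i\rangle=\sin\theta\,(a_{y_i}-y_is_i)$, so $p_i$ has the label $y_i$ exactly when $y_is_i<a_{y_i}$. By (2), $\langle c,s\rangle=0$. Let $s^\circ\in V$ be the vector obtained from $s$ by subtracting the mean of its coordinates.

Now fix the two hyperplanes and draw a new Gaussian point $p$, with label $\sigma$. We call it a *violator* if $\sigma\langle w,p\rangle<Ta_\sigma$. To a violator we attach the two numbers

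$$
c=\sigma a_\sigma-\langle w,p\rangle/T,\qquad s=\langle w',p\rangle+c.
$$

We reuse the letters because these numbers will play the role of $c_i$ and $s_i$. They have the subprobability density

$$
q(c,s)=T\,\phi\big(T(a_\sigma-|c|)\big)\,\phi(s-c)\,1\{\sigma s<a_\sigma\},\qquad\sigma=\operatorname{sign}c. \tag{4}
$$

Let $L_j:=\int|c|^jq$. Thus $L_0$ is the probability of being a violator.

### 3.2 An exact formula

The scale of the Radon weights is still free. We choose it at random, in such a way that $(1+T^2)|c|^2$ is a $\chi^2_d$ variable independent of the data. On the surface $\sum c_i=\sum c_is_i=0$ we use the measure $d\omega_m=|c_m|^{-1}\prod_{i<m}dc_i\,ds_i$. Let $\Theta=(\log T,a,b)$.

**Theorem 1** *On the event that there are $m$ support vectors, $(\Theta,c,s)$ has density*

$$
2W\binom nm(1-L_0)^{n-m}\,\frac{e^{-\Lambda}\Lambda^D}{D!}\prod_{i=1}^mq(c_i,s_i) \tag{5}
$$

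*with respect to $d\Theta\,d\omega_m$ on $\{a>0\}$, where*

$$
\Lambda=T^2a\|c\|_1,\qquad W=m\|c\|_1\big(D+|s^\circ|^2\big).
$$

*Given these variables, $w$ is uniform among the unit vectors at angle $\theta$ to $v$. Given also $w$, write $A$ in an orthonormal basis of $w^\perp$ that starts with $w'$. Its first row is $s^\circ$. Its other rows have the law of independent standard Gaussian vectors in $V$, reweighted by $\det(A^{\mathsf T}A)$.*

*Proof* The choice of the support vectors gives the factor $\binom nm$. The other points must not be violators, which gives $(1-L_0)^{n-m}$.

First take $|c|=1$, and write the $d\times m$ matrix of support vectors as

$$
P=w(\kappa y+\beta\mathbf 1)^{\mathsf T}+\eta,\qquad w^{\mathsf T}\eta=0,\quad\eta c=0,\quad y=\operatorname{sign}c.
$$

Here $A$ is the restriction of $\eta$ to $V$. Consider the parameters $(w,\kappa,\beta,c,\eta)$ for which $\kappa>0$, no $c_i$ vanishes, $A$ is injective and $y$ agrees with the labels. By Section 2 they correspond one to one with the affinely independent $m$-tuples that are their own support vectors and have nonzero weights.

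To find the Jacobian we differentiate $P$ and discard the component in $w^\perp\otimes c^\perp$, where $\eta$ varies freely. The remaining components are

$$
\dot P^{\mathsf T}w=\dot\kappa y+\dot\beta\mathbf 1-\eta^{\mathsf T}\dot w,\qquad
\pi_w\dot Pc=\kappa\|c\|_1\dot w-A\dot c,
$$

with $\dot w\in w^\perp$ and $\dot c\in V$. The component of the first expression along $c$ is $\|c\|_1\dot\kappa$. The variable $\dot\beta$ occurs only in the component along $\mathbf 1$, with coefficient $\sqrt m$. What is left is the map $(\dot w,\dot c)\mapsto(\kappa\|c\|_1\dot w-A\dot c,\,-A^{\mathsf T}\dot w)$. By a Schur complement, the Jacobian is

$$
\sqrt m\,\kappa^D\|c\|_1^{D+1}\det(A^{\mathsf T}A).
$$

The rows of $\eta$ are $s$ and $d-2$ further vectors in $c^\perp$. The labels do not depend on these further rows, and each contributes $(2\pi)^{-1/2}$ times the standard Gaussian density of $c^\perp$. Together with rotational symmetry about $v$, this proves the conditional statements and shows that $w$ has a density.

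We average $\det(A^{\mathsf T}A)$ over the Gaussian rows by the Cauchy–Binet formula. The minors without the first row contribute $(d-2)!\,D/D!$, and the others contribute $(d-2)!\,|s^\circ|^2/D!$. Apart from the first two factors, the density of $(w,\kappa,\beta,c,s)$ is therefore

$$
(2\pi)^{1-d/2}\sqrt m\,\kappa^D\|c\|_1^{D+1}\frac{(d-2)!}{D!}\big(D+|s^\circ|^2\big)\prod_i\phi(Ta_{y_i})\phi(s_i)1\{y_is_i<a_{y_i}\}. \tag{6}
$$

Now call the unit vector $\hat c$ and put $c=\varrho\hat c$. The random length $\varrho$ has density

$$
\frac{(1+T^2)^{d/2}\varrho^{d-1}e^{-(1+T^2)\varrho^2/2}}{2^{d/2-1}\Gamma(d/2)}.
$$

We have $\varrho^{d-1}\|\hat c\|_1^{D+1}d\varrho\,d\hat c\,ds=\sqrt m\,\|c\|_1^{D+1}d\omega_m$. Integration over the rotations about $v$ turns $dw\,d\kappa\,d\beta$ into $|\mathbb S^{d-2}|\,T^{d+1}(1+T^2)^{-d/2}d\Theta$. The powers of $1+T^2$ cancel, and the duplication formula gives

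$$
\frac{|\mathbb S^{d-2}|\,(2\pi)^{1-d/2}(d-2)!}{2^{d/2-1}\Gamma(d/2)}=2.
$$

Since $\sum c_i=\sum c_is_i=0$, expanding the squares in (4) shows that $\prod q(c_i,s_i)$ equals $T^me^{\Lambda-(1+T^2)|c|^2/2}$ times the product in (6). Finally, $T^{d+1}(\kappa\|c\|_1)^D=T^m\Lambda^D$. This proves (5). □

One consequence will be used several times. Given $m$, $w$ and $c$, the matrix $A$ has a density. If $D>0$, its range has dimension $m-2<d-1$ and almost surely misses any prescribed nonzero vector. Since $\pi_w\mathcal C$ lies in this range, we have the following.

**Corollary 1** *Let $u$ be a function of $w$ and of random variables independent of the data. Almost surely, if $D>0$ and $u$ is not a multiple of $w$, then $u\notin\mathcal C$.*

## 4 Radon weights in high dimensions

Formula (5) can be read in terms of independent points. Fix $\Theta$ and draw $n$ Gaussian points. Give each violator the *mark* $X=(c,s,k)$, where $k$ is Poisson with mean $T^2a|c|$. Put $Y=(1+k,\,c,\,cs)$ for a violator and $Y=0$ for any other point. Expectations in this experiment are written $\mathbb E_\Theta$. Apart from the factor $2W$, formula (5) describes the violators on the condition

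$$
\sum Y_i=(d+1,0,0).
$$

We first locate the value of $\Theta$ for which this condition holds on average. We then show that the condition and the factor $2W$ have no effect on the statistics that we need.

### 4.1 The typical hyperplane

Let $\alpha$ be the positive root of $\alpha^3\Phi(\alpha)=(1-\alpha^2)\phi(\alpha)$. It is unique, because it must lie in $(0,1)$, where the left side increases and the right side decreases. Define

$$
\gamma=\sqrt{\frac\pi2}\,\frac{\alpha^2}{\phi(\alpha)},\qquad\rho=\frac1\alpha-\alpha,\qquad C_0=\frac{\rho\gamma}{2\sqrt{2\pi}}. \tag{7}
$$

For a standard normal $g$ let $M_j(a)=\mathbb E(a-g)_+^j$. Then $M_1=a\Phi+\phi$, $M_2=aM_1+\Phi$ and $M_3=aM_2+2M_1$. Consequently $aM_2-M_1=a^3\Phi-(1-a^2)\phi$, and at $a=\alpha$

$$
M_1=\phi(\alpha)/\alpha^2,\qquad M_2=M_1/\alpha,\qquad M_3=3M_1,\qquad\Phi(\alpha)=\rho M_1. \tag{8}
$$

We also put $K:=T^2aL_1+\int s^2q$.

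**Lemma 4** *There is a unique $\Theta_0=(\log T_0,a_0,0)$ with $a_0>0$ and $n\,\mathbb E_{\Theta_0}Y=(d+1,0,0)$. It is a continuous function of $(d+1)/n$. If $d\to\infty$ and $n/d\to\infty$, then $a_0\to\alpha$ and $T_0\sim\gamma d/n$. At $\Theta_0$ the Jacobian determinant of $\Theta\mapsto\mathbb E_\Theta Y$ has absolute value $2L_0L_1K$.*

*Proof* Take $b=0$, and put $Q=\int cs\,q$ and $H=(1+T^2)L_2$. The identity $\int\partial_c(cq)=0$ gives $L_0+T^2aL_1=H-Q$. Hence $\mathbb E_\Theta Y=(H-Q,0,Q)$.

We use the coordinates $\kappa=aT$ and $r=1/T$, a change of variables from $(\log T,a)$ that preserves area. Resolving a Gaussian point along $v$ and orthogonally to it gives

$$
H=\mathbb E\,U_+^2,\qquad U=\kappa\sqrt{1+r^2}-r|g_1|-g_2,
$$

with $g_1,g_2$ independent standard normal variables. (This function also governs the limits in [6, 12].) The violators are the points with $U>0$. For them $U=|c|/\cos\theta$ and $\partial_rU=\sigma s\sin\theta$, while $\partial_r^2U=\kappa\sin^3\theta$. Therefore

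$$
\partial_\kappa H=\frac{2L_1}{\sin\theta\cos\theta},\qquad\partial_rH=2TQ,\qquad\partial_r^2H=2K\sin^2\theta. \tag{9}
$$

For fixed $\kappa>0$, the function $H$ is strictly convex in $r$, decreases at $r=0$ and tends to infinity with $r$. So $Q=0$ holds exactly at its minimizer $r(\kappa)>0$, which is continuous in $\kappa$. The minimum value increases strictly with $\kappa$ and is unbounded.

As $T\to0$,

$$
\frac{L_j}T=2\int_{-\infty}^a(a-z)^j\phi(Tz)\Phi(z)\,dz\longrightarrow\frac{2\phi(0)M_{j+1}(a)}{j+1}. \tag{10}
$$

With $r=a/\kappa$ and $\kappa\to0$, it follows that $H/\kappa\to2\phi(0)M_3(a)/(3a)$, locally uniformly in $a>0$. The derivative of $M_3/a$ is $2(aM_2-M_1)/a^2$, so the limit has the unique minimizer $\alpha$. By convexity $\kappa r(\kappa)\to\alpha$. By (8) the minimum value is asymptotic to $T/\gamma$ and tends to zero. This proves all claims except the last.

At $\Theta_0$ we have $\partial_rH=0$ and $\partial_rQ=K\sin\theta\cos\theta$ by (9). The Jacobian of $(H-Q,Q)$ in $(\kappa,r)$ is thus $2L_1K$. The middle coordinate $\int cq$ vanishes identically for $b=0$, and its derivative in $b$ is $L_0$. □

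### 4.2 From violators to support vectors

From now on $d\to\infty$ and $n=n(d)>d$. It suffices to prove limit statements along subsequences, so we assume that $d/n$ converges. To give the support vectors marks $X_i=(c_i,s_i,k_i)$ as well, we distribute $D$ over them multinomially, with probabilities $|c_i|/\|c\|_1$.

**Lemma 5** *The sequence $\sqrt d\,(\Theta-\Theta_0)$ is bounded in probability. Moreover, let $f=f_d$ be a complex function of a mark with $|f|\le1$, and put $f=1$ for non-violators. Suppose that there is a number $\lambda$ such that, for every $x\in\mathbb R^3$ and $\Theta=\Theta_0+x/\sqrt d$,*

$$
n\,\mathbb E_\Theta|f-1|=O(1),\qquad n\,\mathbb E_\Theta(f-1)\to\lambda.
$$

*Then the marks of the support vectors satisfy $\mathbb E\prod_{i=1}^mf(X_i)\to e^\lambda$.*

*Proof* For a function $F$ of the marks, let $[F]_\Theta$ be its integral against (5) and the multinomial law, with $\Theta$ fixed, the factor $2W$ omitted, and summed over $m\ge3$. Theorem 1 says that

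$$
\mathbb E[F;\,m\ge3]=\int[2WF]_\Theta\,d\Theta. \tag{11}
$$

Fix $x$ and let $\Theta=\Theta_0+x/\sqrt d$. By Lemma 4, $T$ converges, and $a$ and $nT/d$ have positive limits. By (4), $nL_0/d$ has a positive limit and $L_0$ stays away from 1. The law of the mark of a violator converges with all its moments. None of these limits depends on $x$. There is also a fixed square of pairs $(c,s)$ on which the density of the mark $(c,s,0)$ is bounded below.

The function $T^{-1}\mathbb E_\Theta Y$ is smooth in $(T,a,b)$ up to $T=0$. Taylor's formula and Lemma 4 give

$$
d^{-1/2}\big(n\,\mathbb E_\Theta Y-(d+1,0,0)\big)\to\Delta x,\qquad|\det\Delta|=\lim2(n/d)^3L_0L_1K>0,
$$

for a fixed matrix $\Delta$. By Lyapunov's theorem, $d^{-1/2}\sum(Y_i-\mathbb E_\Theta Y)$ has a centered Gaussian limit. This limit is nondegenerate, because $\operatorname{Cov}Y\succeq(1-L_0)\mathbb E_\Theta YY^{\mathsf T}$ and the functions $1,c,cs$ are linearly independent on the square. Let $\varphi$ be its density. We claim that

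$$
d^{3/2}\Big[\prod f(X_i)\Big]_\Theta\longrightarrow e^\lambda\varphi(\Delta x). \tag{12}
$$

For $\xi\in[-\pi,\pi]\times\mathbb R^2$ let $\chi(\xi)$ be the mean of $fe^{i\langle\xi,Y\rangle}$ for a violator. The $3/2$-th power of the density of $(c,cs)$ has integral $\int|c|^{-1/2}(q/L_0)^{3/2}=O(1)$. Hence $\int|\chi|^3=O(1)$ by the Hausdorff–Young inequality. Integration against $\omega_m$ evaluates an $m$-fold convolution at the origin, and a convolution of three or more functions in $L^1\cap L^{3/2}$ is continuous. Fourier inversion therefore gives

$$
\Big[\prod f(X_i)\Big]_\Theta=\frac1{(2\pi)^3}\int e^{-i(d+1)\xi_1}\,\mathbb E_\Theta\big[\chi(\xi)^m;\,m\ge3\big]\,d\xi,
$$

where $m$ is binomial with parameters $n$ and $L_0$.

Replacing $f$ by 1 changes $\chi$ by $O(1/d)$. The lower bound on the square thus yields an $\varepsilon>0$ such that, for large $d$,

$$
|\chi|\le1-\varepsilon\quad\text{if }\xi_2^2+\xi_3^2\ge1,\qquad
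1-\operatorname{Re}\chi\ge\varepsilon|\xi|^2-O(1/d)\quad\text{otherwise}.
$$

The first region contributes $O(\mathbb E_\Theta(1-\varepsilon)^{m-3})$, which is exponentially small in $d$. In the second region we may drop the restriction $m\ge3$ at an exponentially small cost. The expectation then becomes $(1-L_0+L_0\chi)^n$, and

$$
|1-L_0+L_0\chi|^2\le1-2L_0(1-L_0)(1-\operatorname{Re}\chi).
$$

After the substitution $\xi=\zeta/\sqrt d$, the integrand is therefore dominated by a fixed Gaussian function of $\zeta$.

For fixed $\zeta$, splitting at $|Y|=d^{1/4}$ shows that $n\,\mathbb E_\Theta|(f-1)(e^{i\langle\xi,Y\rangle}-1)|\to0$. Hence

$$
(1-L_0+L_0\chi)^n=\big(\mathbb E_\Theta e^{i\langle\xi,Y\rangle}\big)^n\big(e^\lambda+o(1)\big).
$$

The central limit theorem and dominated convergence prove (12). The same estimates bound $d^{3/2}[1]_\Theta$ uniformly for bounded $x$.

Next apply (12) to $f=\exp(i\tau Z/d)$, where $\tau$ is real and $Z$ is one of $1,k,|c|,s,s^2$. Under the probability measure $[\,\cdot\,]_\Theta/[1]_\Theta$, we find that $d^{-1}\sum Z(X_i)$ converges in probability to the limit of its unconditioned mean. For $Z=s$ this limit is zero by symmetry. It follows that $2W/d^3\to|\det\Delta|$ in probability.

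Put $W'=\min(2W/d^3,|\det\Delta|)$ and fix $x_0>0$. By (11), the measure

$$
F\longmapsto\int_{|x|\le x_0}d^{3/2}\,[W'F]_{\Theta_0+x/\sqrt d}\;dx
$$

is at most the true law of $\Theta$ and the marks. By (12) and bounded convergence, its value at $F=\prod f(X_i)$ tends to

$$
e^\lambda\int_{|x|\le x_0}|\det\Delta|\,\varphi(\Delta x)\,dx.
$$

The integral tends to 1 as $x_0\to\infty$. The case $f=1$ thus shows that the omitted part of the true law has arbitrarily small mass. Both assertions follow. □

### 4.3 The smallest weights

We use $O_P$ and $o_P$ for bounds in probability. Between random variables, $\sim$ means that the ratio tends to 1 in probability. An event holds *with high probability* if its probability tends to 1.

**Corollary 2** *If $n=O(d)$, then $D>0$ with high probability. If $n/d^{3/2}\to\infty$, then $D=0$ with high probability. If $n/d\to\infty$, then*

$$
T\sim\frac{\gamma d}n,\quad\kappa\sim\alpha T,\quad m\sim d,\quad\|c\|_1\sim\frac d{2\alpha},\quad|c|^2\sim d,\quad|s^\circ|^2\sim\alpha^2d, \tag{13}
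$$

*and $\max_i(|c_i|+|s_i|)\le d^{1/4}$ with high probability. In that case, every measurable $F:(0,\infty)\to[0,1]$ with $\int(1-F)<\infty$ also satisfies*

$$
\mathbb E\prod_{i=1}^mF(d|c_i|)\longrightarrow\exp\Big(-\rho\int_0^\infty(1-F)\Big). \tag{14}
$$

*Proof* Lemma 5 with $f=\exp(i\tau Z/d)$ transfers laws of large numbers to the support vectors. If $n=O(d)$, the choice $Z=k$ gives $D/d\to\lim(n/d)T_0^2a_0L_1>0$.

Let $n/d\to\infty$. By (8) and (10), $nL_0/d\to1$. In the limiting law of a violator, $|c|$ has mean $1/(2\alpha)$ and second moment 1. Both $\sigma s$ and $\alpha-|c|$ have the limiting density $\Phi(z)/M_1(\alpha)$ on $z<\alpha$. So $s$ has mean zero and second moment $\alpha^2-1+1=\alpha^2$. With Lemma 4 this proves (13).

The bound on the maximum follows from $f=1\{|c|+|s|\le d^{1/4}\}$. For $f=1\{k=0\}$ we have $n\,\mathbb E_\Theta(1-f)\le nT^2aL_1=O(d^3/n^2)$, which proves the claim that $D=0$. Finally, under $(n/d)q$ the density of $|c|$ is bounded, and at $z/d$ it tends to $\Phi(\alpha)/M_1(\alpha)=\rho$ for every fixed $z>0$. Thus $f=F(d|c|)$ gives (14). □

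Taking $F(z)=1\{z>z_0\}$ with $z_0$ large, and $F(z)=\exp(-\tau/z^2)$ with $\tau$ small, we obtain

$$
\min_i|c_i|=O_P(1/d),\qquad\sum_ic_i^{-2}=O_P(d^2). \tag{15}
$$

## 5 Chebyshev separations of maximal margin

To apply Lemma 3 we still need the distribution of $A^{-1}$. Suppose that $D=0$, and condition on $w,\Theta,c,s$. Let $V'=\{\mathbf 1,c,s^\circ\}^\perp$, with orthogonal projection $\Pi$. With respect to $V=\mathbb Rs^\circ\oplus V'$ and $w^\perp=\mathbb Rw'\oplus\{w,w'\}^\perp$ we have

$$
A=\begin{pmatrix}|s^\circ|&0\\h&G\end{pmatrix}.
$$

For $\bar u=u_1w'+u_2$ with $u_2\perp w,w'$, this gives

$$
A^{-1}\bar u=\frac{u_1s^\circ}{|s^\circ|^2}+G^{-1}\Big(u_2-\frac{u_1h}{|s^\circ|}\Big). \tag{16}
$$

Let $R$ have density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r>0$. Then $\mathbb Ee^{-t/R}=J(t)$ and $\mathbb ER^{-2}=1$.

**Lemma 6** *The vector $h$ is standard Gaussian and independent of $G$. The image of a fixed unit vector under $G^{-1}$, or under its transpose, has a uniform direction and an independent length distributed as $1/R$.*

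*Proof* Since $\det(A^{\mathsf T}A)=|s^\circ|^2(\det G)^2$, Theorem 1 gives the claim on $h$. It also shows that $G$ is a standard Gaussian square matrix reweighted by $(\det G)^2$. This law is invariant under transposition and under orthogonal maps on either side. It therefore suffices to find the length of the first column of $G^{-1}$.

This length is the reciprocal of the distance from the first row of $G$ to the span of the other rows. Before reweighting, the distance is the absolute value of a standard normal variable, independent of the other rows. The weight is its square times a function of the other rows. □

We allow the direction to depend on $w$, as this will be needed for other norms. Let $u\ne0$ be a function of $w$ and of random variables independent of the data. If $\langle u,w\rangle>0$, write $u/\langle u,w\rangle=w+u_1w'+u_2$ and put

$$
B=\sqrt{|u_2|^2+u_1^2/\alpha^2},\qquad t_d=C_0Bd^{5/2}/n.
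$$

If $\langle u,w\rangle\le0$, then $u\notin\mathcal C$, and we put $t_d=\infty$.

**Theorem 2** *Let $n/d\to\infty$, and let $t_d$ converge in probability to a constant $t\in[0,\infty]$. If $t<\infty$, assume also that $n/d^{3/2}\to\infty$. Then $\mathbb P(u\in\mathcal C)\to J(t)$. The same holds for the interior of $\mathcal C$.*

*Proof* If $t<\infty$, then $D=0$ with high probability. If $t=\infty$, the event $D>0$ contributes $o(1)$ to $\mathbb P(u\in\mathcal C)$ by Corollary 1. In both cases it remains to examine (3) on the event $D=0$, $\langle u,w\rangle>0$.

By (13), the vector $u_2-u_1h/|s^\circ|$ has length $(1+o_P(1))B$. By Lemma 6, the second term of (16) can be represented as this length times $R^{-1}\Pi g/|\Pi g|$. Here $g$ is standard Gaussian in $\mathbb R^{d+1}$, and $R$ and $g$ are independent of each other and of $u,w,\Theta,c,s,h$. On $D>0$ we let $R$ and $g$ be independent copies.

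The unit vectors along $\mathbf 1$, $c$ and $s^\circ$ have all entries $O_P(d^{-1/4})$ by Corollary 2. Hence $\|\Pi g-g\|_\infty=o_P(1)$, and the first term of (16) has all entries $O_P(Bd^{-3/4})$. Both terms of (16) have inner product $O_P(B)$ with $y$. Furthermore, (7) and (13) give

$$
\kappa\|c\|_1B\sqrt d=(1+o_P(1))\frac{\sqrt{2\pi}\,t_d}\rho,\qquad\kappa B=O_P(t_dd^{-3/2}).
$$

Put $g_i'=-y_ig_i$. After multiplication by $d$, condition (3) becomes

$$
\big(1+O_P(t_dd^{-3/2})\big)\,d|c_i|\;\ge\;\big(1+o_P(1)\big)\frac{\sqrt{2\pi}\,t_d}{\rho R}\big(g_i'+o_P(1)\big)\quad\text{for all }i, \tag{17}
$$

with errors uniform in $i$.

For $\mu>0$ and real $\varepsilon$, let $\mathcal A(\mu,\varepsilon)$ be the event that $d|c_i|\ge\mu(g_i'+\varepsilon)$ for all $i$. These events shrink as either parameter increases. By (14) with $F(z)=\Phi(z/\mu-\varepsilon)$,

$$
\mathbb P\big(\mathcal A(\mu,\varepsilon)\big)\to\exp\big(-\rho\mu M_1(\varepsilon)\big). \tag{18}
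$$

Suppose that $0<t<\infty$, and let $\mu=\sqrt{2\pi}\,t/(\rho R)$. For each fixed $\varepsilon\in(0,1)$, outside an event of probability $o(1)$, the event (17) lies between $\mathcal A((1+\varepsilon)\mu,\varepsilon)$ and $\mathcal A((1-\varepsilon)\mu,-\varepsilon)$. Apply (18) conditionally on $R$ and let $\varepsilon\to0$. Since $M_1(0)=1/\sqrt{2\pi}$, the probability of (17) tends to $\mathbb Ee^{-t/R}=J(t)$.

If $t=0$, then for every fixed $\mu>0$ the event (17) contains $\mathcal A(\mu,1)$, up to probability $o(1)$. Letting $\mu\to0$ gives the limit 1. If $t=\infty$, we divide (17) by $t_d$ and see that it is contained in $\mathcal A(\mu,-1)$ for every fixed $\mu$, again up to probability $o(1)$. Letting $\mu\to\infty$ gives the limit 0.

The same inclusions hold with strict inequalities in (3), which describe the interior of $\mathcal C$. □

We can now prove the main result.

**Theorem 3** *Let the deterministic direction $u$ make an angle $\psi\in[0,\pi/2)$ with $v$. The probability that the Chebyshev separation along $u$ is exactly the maximal margin separation equals $J(t)+o(1)$, with $t$ given by (1). The error tends to zero as $d\to\infty$, uniformly in $n>d$ and $\psi$.*

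*Proof* By Lemma 1 we must estimate $\mathbb P(u\in\mathcal C)$. It suffices to consider sequences along which $d/n$ converges and $t$ converges in $[0,\infty]$. If $n=O(d)$, then $t\to\infty$, and the probability tends to zero by Corollaries 1 and 2.

Let $n/d\to\infty$. Write $u=v+\tau o'$ and $w=\cos\theta\,(v+To)$, where $\tau=\tan\psi$ and $o,o'$ are unit vectors in $v^\perp$. Then $w'=\cos\theta\,(o-Tv)$. Since $o$ is uniform, $z:=\langle o,o'\rangle=O_P(d^{-1/2})$. When $\langle u,w\rangle>0$, direct computation gives

$$
B^2=\frac{\tau^2(1-z^2)(1+T^2)+(\tau z-T)^2/\alpha^2}{(1+\tau Tz)^2}.
$$

The numerator is $(1+o_P(1))(\tau^2+(\gamma d/\alpha n)^2)$, and $\tau Tz=O_P(td^{-2})$. Hence $t_d$ converges in probability to the limit of $t$, whether this is finite or infinite. If it is finite, then $d^{7/4}=O(n)$ by (1), so $n/d^{3/2}\to\infty$. Theorem 2 applies in either case. □

Three cases show how the direction affects the amount of data that is needed.

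| Direction | Value of $t$ near the threshold | Threshold |
|---|---|---|
| the true normal $v$ | $0.715\,d^{7/2}/n^2$ | $n\asymp d^{7/4}$ |
| a fixed angle $\psi>0$ | $0.291\tan\psi\;d^{5/2}/n$ | $n\asymp d^{5/2}$ |
| a coordinate axis, with $v=(1,\dots,1)/\sqrt d$ | $0.291\,d^3/n$ | $n\asymp d^3$ |

## 6 Changing the norm

By Lemma 1, a change of norm acts like a change of direction. We first consider the $\ell_p$ norms, where $p=1$ gives the margin associated with boosting [9]. These norms depend on the coordinate axes, so we take a typical $v$.

**Corollary 3** *Fix $1\le p<\infty$ with $p\ne2$, and let $v$ be uniform on the sphere, independent of the points. Uniformly in $n>d$, the maximal margin hyperplanes for $\ell_p$ and $\ell_2$ coincide with probability*

$$
J\big(C_0B_p\,d^{5/2}/n\big)+o(1),\qquad B_p^2=\frac{\mathbb E|g|^{2p-2}}{(\mathbb E|g|^p)^2}-1,
$$

*where $g$ is standard normal. In particular, $B_1=\sqrt{\pi/2-1}$.*

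*Proof* Equivalently, we may fix $v$ and rotate the norm independently at random, so the results of Section 5 apply. In the coordinates of the norm, $(w,w')$ is a uniform orthonormal pair. Almost surely the norm is differentiable at $w$, with gradient proportional to $u=(\operatorname{sign}(w_j)|w_j|^{p-1})_j$. By the law of large numbers,

$$
\frac{|u|^2}{\langle u,w\rangle^2}-1=\frac{\sum|w_j|^{2p-2}\sum w_j^2}{(\sum|w_j|^p)^2}-1\longrightarrow B_p^2
$$

in probability. The limit is positive by the Cauchy–Schwarz inequality. Since $w'$ is uniform in $w^\perp$, the component of $u/\langle u,w\rangle$ along $w'$ is $o_P(1)$, and $B\to B_p$. Apply Theorem 2, or Corollaries 1 and 2 when $n=O(d)$. □

More data is needed if all directions, or all norms, are to agree at the same time. Let $\psi^*$ be the largest angle such that $\mathcal C$ contains every vector within angle $\psi^*$ of $w$.

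**Theorem 4** *We have $\tan\psi^*=O_P(n/d^3)$. If $n/d^{3/2}\to\infty$, then also $\cot\psi^*=O_P(d^3/n)$.*

*Proof* If $D>0$, then $\psi^*=0$. By Corollary 2, it thus suffices to prove both bounds on the event $D=0$, for $n/d\to\infty$.

For $z\in\mathbb R^m$ let $\ell(z)$ be the norm of the functional $\bar u\mapsto\langle z,A^{-1}\bar u\rangle$. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. Dividing (3) by $|c_i|$ shows that

$$
\cot\psi^*=\kappa\max_i\ell\big(\|c\|_1\mathbf e_i/c_i-y\big). \tag{19}
$$

By (16) and Lemma 6, conditionally on $c$ and $s$, the variable $\ell(z)$ is at least $|(G^{-1})^{\mathsf T}\Pi z|$, which is distributed as $|\Pi z|/R$. In the same way,

$$
\mathbb E\big[\ell(z)^2\mid c,s\big]=|\Pi z|^2\big(1+|s^\circ|^{-2}\big)+\frac{\langle z,s^\circ\rangle^2}{|s^\circ|^4}\le\big(1+|s^\circ|^{-2}\big)|z|^2.
$$

Markov's inequality and (15) give $\ell(y)=O_P(\sqrt d)$ and $\sum_i\ell(\mathbf e_i)^2/c_i^2=O_P(d^2)$. For the index $i$ of the smallest weight, $|c_i|=O_P(1/d)$ and $|\Pi\mathbf e_i|=1-o_P(1)$, so $|c_i|/\ell(\mathbf e_i)=O_P(1/d)$.

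Thus $\max_i\ell(\mathbf e_i)/|c_i|$ has exact order $d$ in probability, and the term $y$ in (19) is negligible. Since $\kappa\|c\|_1\sim\gamma d^2/(2n)$, both bounds follow. □

**Corollary 4** *Fix $C>1$. Consider the event that all norms with $|x|\le N(x)\le C|x|$ give the same maximal margin hyperplane. Its probability tends to 1 if $n/d^3\to\infty$, and to 0 if $n/d^3\to0$.*

*Proof* A subgradient $u$ of such a norm at $w$ satisfies $|u|\le C$ and $\langle u,w\rangle\ge1$. Its angle with $w$ is at most $\arccos(1/C)$. The first claim follows from Theorem 4 and Lemma 1.

For the second, choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)\le C^2$. With high probability there is a vector $\bar u\perp w$ with $|\bar u|\le\varepsilon$ and $w+\bar u\notin\mathcal C$. The norm defined by

$$
N(x)^2=\frac{|x|^2+2\langle x,w\rangle\langle x,\bar u\rangle}{1-\varepsilon}
$$

satisfies the required bounds, and its gradient at $w$ is proportional to $w+\bar u$. □

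The norm in this proof is quadratic. Hence $d^3$ is also the threshold beyond which no linear transformation of the features with condition number at most $C$ changes the trained classifier.

## 7 Maximal margin separation by two linear programs

Veelaert asks how Radon partitions can be used in maximal margin algorithms [15, Section 8]. For our data, Theorem 4 justifies a simple method.

**Two-step separation algorithm**

Input: Two strictly separable sets $S^+$ and $S^-$.

Output: The maximal margin hyperplane, or a report of failure.

1. Find any separating hyperplane by linear programming. Let $u$ be its normal, pointing towards $S^+$.
2. Compute the Chebyshev separation along $u$.
3. Return this hyperplane if it exists and the orthogonal projections of its two classes of support vectors have intersecting convex hulls. Otherwise report failure.

By the criterion of [1, 15], a returned hyperplane always has maximal margin.

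**Theorem 5** *If $n/d^2\to\infty$, then with high probability the algorithm succeeds for every possible choice in step 1.*

*Proof* We use the $\varepsilon$-net theorem [5] in the following form. There is a constant $C_1$ such that, with high probability, $C_1d$ independent standard Gaussian points in $\mathbb R^{d-1}$ meet every halfspace of probability at least $\Phi(-1)$.

In each class take the $C_1d$ points nearest to $v^\perp$. With high probability they lie within distance $C_2d/n$ of it, for a constant $C_2$. Their projections on $v^\perp$ are independent standard Gaussian points, so the $\varepsilon$-net theorem applies to them.

Let $\langle u,p\rangle=\beta$ be any separating hyperplane. Write $u=\cos\psi\,v+\sin\psi\,o$, with $0\le\psi\le\pi$ and $o$ a unit vector in $v^\perp$. By symmetry assume $\beta\ge0$. One of the selected points $p\in S^+$ satisfies $\langle o,p\rangle\le-1$, and therefore

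$$
0\le\langle u,p\rangle\le\langle v,p\rangle\cos\psi-\sin\psi.
$$

It follows that $\psi$ is acute and $\tan\psi\le C_2d/n$. This holds for $w$ as well, so every possible $u$ lies within angle $2C_2d/n$ of $w$.

Since $d/n=o(\min(1,n/d^3))$, Theorem 4 shows that with high probability all these vectors are interior to $\mathcal C$. By Lemma 1, the unique result of step 2 is then the maximal margin hyperplane. □

## 8 Conclusion

For Gaussian data labelled by a hyperplane, exact agreement between Chebyshev and maximal margin separations is the rule once the sample exceeds a power of the dimension. Disagreement occurs when a small Radon weight changes sign. The smallest weights behave like a Poisson process, and the changes share the random scale $1/R$ of Lemma 6. Averaging over this scale produces the function $J$.

Our exact formula uses rotational invariance, and we have not shown that the exponents $7/4$, $5/2$ and $3$ persist for other distributions. We also do not know whether the condition $n\gg d^2$ in Theorem 5 is necessary. In particular, it would be interesting to know how far it can be relaxed by repeating step 2 along the most recently computed normal.

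## References

1. Adams, H., Farnell, E., Story, B.: Support vector machines and Radon's theorem. Found. Data Sci. **4**, 467–494 (2022)
2. Ardeshir, N., Sanford, C., Hsu, D.: Support vector machines and linear regression coincide with very high-dimensional features. In: NeurIPS (2021). arXiv:2105.14084
3. Asgari, K., Montanari, A., Saeed, B.: Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953 (2025)
4. Bennett, K.P., Bredensteiner, E.J.: Duality and geometry in SVM classifiers. In: ICML, pp. 57–64 (2000)
5. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)
6. Engel, A., Van den Broeck, C.: Statistical Mechanics of Learning. Cambridge University Press (2001)
7. Holst, L.: Some conditional limit theorems in exponential families. Ann. Probab. **9**, 818–830 (1981)
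8. Hsu, D., Muthukumar, V., Xu, J.: On the proliferation of support vectors in high dimensions. In: AISTATS (2021). arXiv:2009.10670
9. Liang, T., Sur, P.: A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. Ann. Statist. **50**, 1669–1695 (2022)
10. Maillard, A., Ben Arous, G., Biroli, G.: Landscape complexity for the empirical risk of generalized linear models. In: Mathematical and Scientific Machine Learning, PMLR 107, pp. 287–327 (2020)
11. Mangasarian, O.L., Meyer, R.R.: Nonlinear perturbation of linear programs. SIAM J. Control Optim. **17**, 745–752 (1979)
12. Montanari, A., Ruan, F., Sohn, Y., Yan, J.: The generalization error of max-margin linear classifiers: Benign overfitting and high dimensional asymptotics in the overparametrized regime. arXiv:1911.01544
13. Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D., Sahai, A.: Classification vs regression in overparameterized regimes: Does the loss function matter? J. Mach. Learn. Res. **22** (2021). arXiv:2005.08054
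14. Schneider, R., Weil, W.: Stochastic and Integral Geometry. Springer (2008)
15. Veelaert, P.: Combinatorial properties of support vectors of separating hyperplanes. Ann. Math. Artif. Intell. **75**, 89–115 (2015)
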